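# Risk aversion or pessimism? Observational equivalence in optimal experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies when decision makers with different risk attitudes make the same choices in a geometrically discounted bandit with independent arms of unknown scalar quality. For any signals and any number of arms, a fractional linear transformation of the utility of quality is exactly offset by a reweighting of the priors. Anyone whose utility is bounded on one side thus has a continuum of 'twins', ranked by risk aversion, who choose as she does after every history. The main result is a converse for smooth utilities and priors and continuous exponential-family signals. Only twins behave alike if two of the priors are not conjugate to each other, or if signals are normal, risk aversion is bounded and the discount factor is positive. Choices then reveal the discount factor and the Schwarzian derivative of utility, and nothing more about preferences. Two periods before a deadline twins can disagree, and it is then the more risk-averse one who experiments more.

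*JEL classification:* D81; D83

*Keywords:* Experimentation; Risk aversion; Identification; Gittins index

## 1. Introduction

This paper asks how much of a decision maker's attitude to risk is revealed by the way she experiments. She faces a bandit whose arms differ in an unknown scalar quality. An observer, who does not know her utility function, her priors or her discount factor, sees which arm she would pull after each history.

The question comes from Keller, Novák and Willems (2019). Chancelier et al. (2009) had given conditions under which risk aversion favors the safe arm. Keller et al. exhibit a Poisson bandit in which it favors the risky one, and warn that estimates based on dynamic choices may be wrong even qualitatively. Both papers hold beliefs and patience fixed. Neither says what an observer with the correct model and unlimited data could recover.

We find that an exact ambiguity remains. Let the arms be independent and discounting geometric. Replace the utility of quality $v$ by $v/(1+\kappa v)$, and reweight each prior by $1+\kappa v>0$. For $\kappa>0$ this produces a 'twin' who is more risk averse and more optimistic, and who pulls the same arm after every history. The transformation is due to Bolker (1966) and Jeffrey (1965), in whose work it preserves the ordering of conditional expected utilities. We observe that it also preserves the ordering of Gittins indices.

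Our main result is that nothing else goes undetected, even when the discount factor may change too. This holds for smooth utilities and priors and continuous exponential-family signals, provided that two of the priors are not conjugate to each other. With normal signals, bounded risk aversion and a positive discount factor, the proviso can be dropped. No parametric form is imposed on utilities or priors.

The ambiguity is large in familiar specifications. With normal payoffs of common variance, the sign of a constant coefficient of absolute risk aversion cannot be determined. In the corresponding lognormal model, relative risk aversion of two cannot be told from risk neutrality. With exponentially distributed payoffs, no positive constant coefficient of absolute risk aversion can be told from zero.

Finally, a deadline can separate twins. When they disagree with two periods left, the more risk-averse twin gives up more current utility to obtain information.

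## 2. A bandit model with unknown preferences and beliefs

Time is discrete, and there are finitely many arms, at least two. Arm $i$ has a fixed quality $\theta_i$ in an interval $\Theta$. In each period the decision maker ('DM') pulls one arm and observes a signal. Given the qualities, signals are independent, with a known distribution that depends only on the quality of the arm pulled.

A DM is described by a strictly increasing function $v$ on $\Theta$, a discount factor $\delta\in[0,1)$, and independent priors $p_i$ under which $v$ is integrable. She chooses arms $i_t$ to maximize

$$\mathbb E\sum_{t\ge0}\delta^t v(\theta_{i_t}).$$

She may care about quality directly. Alternatively, the signal may be a payoff $X$ that she evaluates with a utility function $u$, in which case $v(\theta)=\mathbb E_\theta u(X)$. All DMs rank known qualities in the same way, so only choices made while learning can distinguish them.

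For a stopping time $\tau\in\{1,2,\dots,\infty\}$ of an arm's future signals, let

$$W_\tau(\theta)=\mathbb E_\theta\sum_{0\le k<\tau}\delta^k\in\Big[1,\frac1{1-\delta}\Big].$$

The Gittins index of an arm with posterior $\hat p$ is

$$G=\sup_\tau R_\tau,\qquad R_\tau=\frac{\int vW_\tau\,d\hat p}{\int W_\tau\,d\hat p}.\tag{1}$$

We use two standard facts: the optimal arms are those with the highest index, and the supremum in (1) is attained by stopping when the index is first at or below its starting value. See Gittins (1979), Gittins et al. (2011, Chapter 2) and, for integrable rewards, Lattimore and Szepesvári (2020, Chapter 35).

We compare two DMs, marking the second with tildes. They **behave alike** if, after every history, some arm has the highest index for both. A history is any finite list of signals for each arm, whether or not optimal play would generate it.

They are **twins** if $\tilde\delta=\delta$ and, after positive affine transformations of $v$ and $\tilde v$, there is a number $\kappa$ with $1+\kappa v>0$ on $\Theta$ such that

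$$\tilde v=\frac{v}{1+\kappa v},\qquad \tilde p_i\propto(1+\kappa v)\,p_i\quad\text{for every }i.\tag{2}$$

If $\kappa>0$, then $\tilde v$ is a strictly concave transformation of $v$, so the second DM is more risk averse over quality in the sense of Pratt (1964). Her priors are higher in the likelihood ratio order.

The converse requires more structure.

**Assumption 1.** *The interval $\Theta$ is open. The function $v$ is $C^\infty$ with $v'>0$, and each prior has a positive $C^\infty$ density. Given $\theta$, the signal has a bounded density $e^{\theta x-\Lambda(\theta)}g(x)$, where $g$ is positive and continuous on an open interval and zero elsewhere.*

This covers normal signals with known variance and gamma signals with known shape at least one. Measuring quality by the natural parameter is harmless, since (2) is unaffected by relabeling qualities.

We call two priors **conjugate** if $\log(p_i/p_j)$ is a linear combination of $1$, $\theta$ and $\Lambda(\theta)$. For a given prior, the priors conjugate to it form a two-parameter family.

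## 3. What experimentation reveals about risk aversion

Write $\rho=-v''/v'$ for the Arrow–Pratt coefficient. Appendices A–C establish our main result.

**Proposition 1.**

*(a) Twins have the same optimal arms after every history. This holds for arbitrary signals and priors, including arms of known quality.*

*(b) Let both DMs satisfy Assumption 1, and suppose that one of the following holds:*

- *(i) two of the first DM's priors are not conjugate;*
- *(ii) $\Theta=\mathbb R$, signals are normal with known variance, $\delta>0$, and $\rho$ and $\tilde\rho$ are bounded.*

*Then the DMs behave alike if and only if they are twins.*

Two smooth utility functions are related as in (2) exactly when they share the function

$$S=\tfrac12\rho'+\tfrac14\rho^2,$$

which is $-\tfrac12$ times the Schwarzian derivative of $v$ (Appendix C, Step 4). Under the conditions of part (b), therefore, the observer learns $\delta$ and $S$, and nothing more about preferences.

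This gives sharp bounds on risk aversion. From (2), $\tilde\rho=\rho+2\kappa v'/(1+\kappa v)$. Normalizing $v(\theta)=0$ and letting $\kappa$ vary shows that the Arrow–Pratt coefficients at $\theta$ consistent with behavior form the interval

$$\left[\rho(\theta)-\frac{2v'(\theta)}{\sup v-v(\theta)},\ \ \rho(\theta)+\frac{2v'(\theta)}{v(\theta)-\inf v}\right].\tag{3}$$

It is a single point only if $v$ is unbounded both above and below. In case (ii) every twin is admissible, since $|\rho|\le M$ bounds each fraction in (3) by $2M$.

When the signal is the payoff, a twin's $\tilde v$ must also come from a utility function over payoffs. The force of this requirement depends on the payoff distribution. Write CARA($\gamma$) for constant absolute risk aversion $\gamma$, where $\gamma<0$ means risk loving.

**Proposition 2.** *Let $v(\theta)=\mathbb E_\theta u(X)$, where $X$ is the signal.*

*(a) Let $X\sim N(\theta,1)$ with $\Theta=\mathbb R$, and let $\delta>0$. Suppose that both DMs have positive smooth prior densities and $C^2$ utility functions with positive derivative and bounded absolute risk aversion. They behave alike if and only if $\tilde\delta=\delta$ and one of the following holds:*

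- *$\tilde u$ is a positive affine transformation of $u$, and the priors coincide;*
- *$u$ is CARA($\gamma$) with $\gamma\ne0$, $\tilde u$ is CARA($-\gamma$), and $\tilde p_i\propto e^{-\gamma\theta}p_i$ for every $i$.*

*(b) Let $X$ be exponentially distributed with unknown mean, and let $u$ be continuous on $[0,\infty)$ with $u(0)=0$ and $u'$ completely monotone. For every $\kappa>0$, the twin (2) is generated by a utility function with the same properties. If $u'(x)=e^{-\gamma x}$ with $\gamma\ge0$, that function is CARA($\gamma+\kappa$).*

The proof is in Appendix D. In part (a), a normal prior with mean $\mu$ and variance $\sigma^2$ becomes a normal prior with mean $\mu-\gamma\sigma^2$ and the same variance. The ambiguity thus survives within the CARA–normal model.

If the payoff is $e^X$, constant relative risk aversion $r$ corresponds to $\gamma=r-1$. Then $r$ cannot be distinguished from $2-r$. For $r\in[0,2]$, assuming concavity does not help.

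To see why the converse holds, take normal signals with unit variance and put $q=\log(p\sqrt{v'})$. Appendices B and C show that after $n$ pulls, an arm's index equals $v(c)$ when its signals sum to $nc+y_n$, where

$$y_n=\frac{\rho(c)}2-\frac{p'(c)}{p(c)}-\alpha(\delta)+\frac{2\beta(\delta)-2q'''(c)-S'(c)}{4n}+o(1/n),$$

$$\alpha(\delta)=\sum_{k\ge1}\frac{\delta^k}{\sqrt{2\pi k}},\qquad \beta(\delta)=\sum_{k\ge1}\delta^k\sqrt{\frac{k}{2\pi}}.$$

In the leading term, risk aversion, pessimism and impatience are perfect substitutes. The term of order $1/n$ separates impatience from the other two, but leaves an additive constant in $S$ undetermined. That constant appears at order $1/n^2$, multiplied by $q'''-\beta(\delta)$. Under (ii), this factor cannot vanish everywhere, since the prior would then fail to be integrable.

The agreement between twins rests on the index theorem. Now suppose instead that only two periods remain, the second weighted by $\delta$.

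**Proposition 3.** *Let the second DM be a more risk-averse twin of the first, and let two periods remain.*

*(a) For arbitrary signals and priors, suppose an arm is optimal for the second DM but not for the first. Then both assign it strictly lower current expected utility than any arm that is optimal for the first.*

*(b) Let $\delta>0$, and let there be two arms satisfying Assumption 1 and a third of known quality. Then after some history the DMs have no optimal arm in common.*

The proof is in Appendix E. When $\delta>0$, these two-period choices remove the ambiguity left by Proposition 1(b).

## 4. Discussion

Proposition 1(a) applies to lump-sum payoffs of the kind studied by Keller et al. (2019). Let an arm of quality $\theta\ge0$ pay $\theta$ with a known probability $\lambda$ per period, common to all arms, and let $u(0)=0$. The twins with $\kappa>0$ have utility $u/(1+\kappa\lambda u)$. This is a concave transformation that vanishes at zero, as in their comparison.

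Their own arms have different known frequencies, so a choice between them involves objective risk even when qualities are known. Indeed, their condition for ranking optimal cut-off beliefs also ranks the myopic cut-offs, which are $u(s)/(\lambda u(h))$ in their notation. The disagreement in Proposition 3, by contrast, disappears for myopic DMs. It is due entirely to the value of information, although it compares DMs who differ in beliefs as well as in tastes.

Empirical work has estimated risk aversion in learning models since Erdem and Keane (1996); see Crawford and Shum (2005) and the survey by Ching et al. (2013). A confounding of risk aversion with the prior mean is known in the myopic CARA–normal model (Coscelli and Shum, 2004). There, an arm whose $n$ signals sum to $x$ is ranked by

$$\frac{\mu/\sigma^2+x-\gamma/2}{1/\sigma^2+n},$$

so every $\gamma$ is consistent with behavior. This shows that $\delta>0$ is needed in case (ii). Proposition 2(a) shows that foresight reveals $|\gamma|$, though not its sign.

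Empirical specifications often add rational expectations, prices or taste shocks. These lie outside our model and may select among twins, as may objective lotteries over arms.

The discount factor is generally not identified in dynamic discrete choice without further restrictions (Magnac and Thesmar, 2002; Abbring and Daljord, 2020). Here Bayes' rule and the independence of the arms supply them. Bunting et al. (2024) identify outcome processes in learning models while leaving the choice rule largely unrestricted. Chen and Urgun (2026) obtain utility and discounting from a full preference relation over contingent schedules, whereas our observer sees only optimal actions. Brezzi and Lai (2002) and Yao (2006) approximate the index for patient DMs, whereas our expansion holds $\delta$ fixed.

The converse has limits. It uses observed signals and arbitrarily long histories, and says nothing about precision in finite samples. It also uses histories off the optimal path, although the remark in Appendix C removes this requirement in case (ii) for analytic utilities and priors. We have not settled the case of non-normal signals with mutually conjugate priors. Proposition 1(a) is subject to none of these limits.

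## Appendix A. Twins behave alike

**Lemma 1.** *For twins, $1+\kappa G>0$ and $\tilde G=\varphi(G)$ after every history, where $\varphi(z)=z/(1+\kappa z)$.*

**Proof.** By Bayes' rule, the twin's posterior is proportional to $(1+\kappa v)\hat p$. The functions $W_\tau$ are the same for both DMs. Hence

$$\tilde R_\tau=\frac{\int vW_\tau\,d\hat p}{\int(1+\kappa v)W_\tau\,d\hat p}=\varphi(R_\tau).$$

The numbers $R_\tau$ are bounded, and $1+\kappa R_\tau\ge(1-\delta)\int(1+\kappa v)\,d\hat p>0$ for every $\tau$. Since $\varphi$ is continuous and strictly increasing where $1+\kappa z>0$, we may take suprema. □

The same increasing function applies to every arm, which proves Proposition 1(a).

## Appendix B. The index after many pulls

Impose Assumption 1, and fix a DM, an arm with prior $p$, and $c\in\Theta$. Let $m=\Lambda'$ and $V=\Lambda''>0$ be the mean and variance of a signal. Omitted arguments equal $c$. Define

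$$K(\eta)=\Lambda(c+\eta)-\Lambda(c)-\eta m.$$

If $n$ signals sum to $nm+y$, the likelihood of $\theta=c+\eta$ is proportional to $e^{\eta y-nK(\eta)}$. It is bounded in $\eta$, because the sample mean is interior to the support of the signal. By (1) and the bounds on $W_\tau$, the sign of $G-v(c)$ is that of $\sup_\tau H_\tau(n,y)$, where

$$H_\tau(n,y)=\int\big(v(c+\eta)-v(c)\big)\,p(c+\eta)\,W_\tau(c+\eta)\,e^{\eta y-nK(\eta)}\,d\eta.$$

The substitution $t=\operatorname{sgn}(\eta)\sqrt{2K(\eta)}$ has a smooth inverse

$$\eta(t)=\frac{t}{\sqrt V}-\frac{V'}{6V^2}t^2+O(t^3).\tag{B.1}$$

It turns the integrand into $t\,e^{B(t)-nt^2/2}$, where

$$B(t)=a(\eta(t))+w_\tau(\eta(t))+y\,\eta(t)+\log\frac{\eta(t)\eta'(t)}t,$$

$$a(\eta)=\log\Big(p(c+\eta)\frac{v(c+\eta)-v(c)}{\eta}\Big),\qquad w_\tau(\eta)=\log W_\tau(c+\eta).$$

Let $B_j$, $e_j$ and $w_j(\tau)$ be the $j$th Taylor coefficients at zero of $B$, $e^{B-B_0}$ and $w_\tau$.

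**Lemma 2.** *Uniformly in $\tau$ and in $y$ from a bounded set, each of these coefficients is bounded, and*

$$H_\tau(n,y)=\sqrt{2\pi}\,n^{-3/2}e^{B_0}\Big[B_1+\frac{3e_3}n+\frac{15e_5}{n^2}+O(n^{-3})\Big].\tag{B.2}$$

**Proof.** Let $Z_k$ be the sum of the next $k$ signals minus $km(c)$. A change of measure gives

$$W_\tau(c+\eta)=\sum_{k\ge0}\delta^k\,\mathbb E_c\big[\mathbf 1_{\{\tau>k\}}e^{\eta Z_k-kK(\eta)}\big].$$

Choose $\delta_1\in(\delta,1)$. On a small complex disc around zero, $\delta e^{K(\operatorname{Re}\eta)-\operatorname{Re}K(\eta)}\le\delta_1$. There, for any event $A$ determined by the next $k$ signals,

$$\delta^k\Big|\mathbb E_c\big[\mathbf 1_Ae^{\eta Z_k-kK(\eta)}\big]\Big|\le\delta_1^k\,\mathbb P_{c+\operatorname{Re}\eta}(A).\tag{B.3}$$

So the $W_\tau$ are analytic and uniformly bounded on the disc. They are at least one on the real axis. Cauchy's estimates therefore bound each derivative of $w_\tau$, and hence of $B$, uniformly near zero.

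Outside a neighborhood of zero, $K(\eta)$ exceeds a positive multiple of $|\eta|$. Since $(v-v(c))p$ is integrable, that region contributes an exponentially small amount. Near zero, expand $te^{B(t)}$ with remainder $O(t^8)$ and integrate against $e^{-nt^2/2}$. The odd powers drop out, and the normal moments $1,3,15$ give (B.2). □

Note that

$$B_1=\frac{y+w_1(\tau)}{\sqrt V}+\text{a constant}.\tag{B.4}$$

The derivative of $H_\tau$ in $y$ lies between its positive value for $W_\tau\equiv1$ and $1/(1-\delta)$ times that value. Thus $\sup_\tau H_\tau(n,\cdot)$ is continuous and strictly increasing. By (B.2) and (B.4), it has a unique zero $y_n$ for large $n$, and these **cut-offs** are bounded. At $y_n$, the supremum is attained by

$$\tau_n=\min\{k\ge1:Z_k\le y_{n+k}-y_n\}.$$

We compare $\tau_n$ with $\tau^*=\min\{k\ge1:Z_k\le0\}$. For any random walk, Sparre Andersen's identity (Feller, 1971, Section XII.7) states that

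$$1+\sum_{k\ge1}\delta^k\,\mathbb P(Z_1>0,\dots,Z_k>0)=\exp\sum_{k\ge1}\frac{\delta^k}k\mathbb P(Z_k>0).$$

Consequently,

$$w_{\tau^*}(\eta)=\sum_{k\ge1}\frac{\delta^k}k\,\mathbb P_{c+\eta}(Z_k>0).\tag{B.5}$$

**Lemma 3.** *The cut-offs converge to a limit $y_\infty$. With $B$ evaluated at $(\tau^*,y_n)$,*

$$B_1+\frac{3B_3}n+\frac{6B_2B_3+15B_5}{n^2}=o(n^{-2}).\tag{B.6}$$

**Proof.** First evaluate $B$ at $(\tau_n,y_n)$. The bracket in (B.2) vanishes, so $B_1=O(1/n)$ and

$$e_3=B_3+B_1B_2+O(n^{-3}),\qquad e_5=B_5+B_2B_3+O(1/n).$$

Substituting $B_1=-3B_3/n+O(n^{-2})$ into $e_3$ gives (B.6) for $(\tau_n,y_n)$. If $\delta=0$, nothing depends on $\tau$, and (B.4) completes the proof. For $\delta>0$, we show in three steps that $\tau_n$ can be replaced by $\tau^*$.

*Step 1: $\tau^*$ maximizes $w_1$.* We have $w_1(\tau)=\mathbb E_c\big[\sum_{k<\tau}\delta^kZ_k\big]/W_\tau(c)$. Let $\bar w=\sup_\tau w_1(\tau)$ and

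$$Q(z)=\sup_\tau\mathbb E_c\sum_{k<\tau}\delta^k(z+Z_k-\bar w).$$

Then $Q(0)=0$, the difference quotients of $Q$ lie in $[1,1/(1-\delta)]$, and $Q(z)=z-\bar w+\delta\,\mathbb E_cQ(z+Z_1)^+$. Substituting this equation for $Z_k-\bar w$ and telescoping gives

$$W_\tau(c)\big(\bar w-w_1(\tau)\big)=\mathbb E_c\Big[\sum_{1\le k<\tau}\delta^kQ(Z_k)^-+\delta^\tau Q(Z_\tau)^+\Big],\tag{B.7}$$

where the last term is zero if $\tau=\infty$. The right-hand side vanishes for $\tau^*$, so $w_1(\tau^*)=\bar w$.

*Step 2: convergence.* Since $H_{\tau^*}(n,y_n)\le0=H_{\tau_n}(n,y_n)$, equations (B.2) and (B.4) yield

$$0\le\frac{\bar w-w_1(\tau_n)}{\sqrt V}\le\frac3n\big[e_3(\tau_n,y_n)-e_3(\tau^*,y_n)\big]+O(n^{-2}).\tag{B.8}$$

Hence (B.7) tends to zero along $\tau_n$. On the event $\{\tau_n\ne\tau^*,\ \min(\tau_n,\tau^*)=k\}$, its integrand is at least $\delta^k|Z_k|$. As $Z_k$ has no atom at zero, this event has vanishing probability for each $k$.

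By dominated convergence, $W_{\tau_n}\to W_{\tau^*}$ boundedly on the disc of Lemma 2. So $w_j(\tau_n)\to w_j(\tau^*)$ for every $j$. The bracket in (B.8) then tends to zero, giving $\bar w-w_1(\tau_n)=o(1/n)$.

Now combine (B.4) with $B_1=-3e_3/n+O(n^{-2})$. This shows that $y_n$ converges, hence that $e_3$ converges, and hence that $y_n=y_\infty+d/n+o(1/n)$ for some $d$.

*Step 3: the rate.* It follows that $|y_{n+k}-y_n|\le k\varepsilon_n$ for all $k\ge1$, where $\varepsilon_n=o(1/n)$. The events $\{\tau_n>k\}$ and $\{\tau^*>k\}$ can differ only if $|Z_j|\le j\varepsilon_n$ for some $1\le j\le k$.

The signal densities are uniformly bounded for qualities near $c$, and so are their convolutions. The two events therefore differ with probability $O(k^2\varepsilon_n)$. By (B.3) and Cauchy's estimates,

$$w_j(\tau_n)-w_j(\tau^*)=o(1/n)\quad\text{for every }j.$$

In (B.7) with $\tau=\tau_n$, date $k$ contributes only if $|Z_k|\le k\varepsilon_n$. Its contribution is thus $O(\delta^kk^2\varepsilon_n^2)$, and

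$$w_1(\tau_n)-w_1(\tau^*)=o(n^{-2}).$$

Replacing $\tau_n$ by $\tau^*$ therefore changes the left-hand side of (B.6) by $o(n^{-2})$. □

Write $B^\infty$ for $B$ evaluated at $(\tau^*,y_\infty)$. By (B.6), $B_1^\infty=0$.

## Appendix C. Proof of Proposition 1(b)

Suppose that the DMs behave alike.

*Step 1: they have the same cut-offs.* If an arm's $n$ signals sum to $nm(c)$, its posterior is proportional to $p(\theta)e^{-nK(\theta-c)}$. Therefore

$$|G-v(c)|\le\frac1{1-\delta}\int|v-v(c)|\,d\hat p\longrightarrow0.$$

Suppose that $G-v(c)$ and $\tilde G-\tilde v(c)$ had different signs for some arm and history. Moving $c$ slightly, we can make the signs strictly opposite. Give every other arm a long history with sample mean $m(c)$. The original arm is then uniquely optimal for one DM and not optimal for the other, a contradiction. So $\tilde y_n=y_n$ for every arm, every $c$ and all large $n$.

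*Step 2: three identities.* Fix an arm. At $(\tau^*,y_n)$, the difference $D=\tilde B-B$ does not depend on $n$. By (B.5), $D(t)=\Delta(c,c+\eta(t))$, where

$$\Delta(c,\theta)=\log\frac{\tilde p(\theta)}{p(\theta)}+\log\frac{\tilde v(\theta)-\tilde v(c)}{v(\theta)-v(c)}+\sum_{k\ge1}\frac{\tilde\delta^k-\delta^k}{k}\,\mathbb P_\theta\big(X_1+\dots+X_k>km(c)\big).\tag{C.1}$$

Let $D_j$ denote the Taylor coefficients of $D$. Subtracting the two versions of (B.6) gives

$$D_1+\frac{3D_3}n+\frac{6(D_2B_3+B_2D_3+D_2D_3)+15D_5}{n^2}=o(n^{-2}).$$

Thus $D_1=D_3=0$ and $2D_2B_3^\infty+5D_5=0$.

For a function $F(c,\theta)$, let $F_{[j]}(c)$ be its $j$th derivative in $\theta$ at $\theta=c$. If $F_{[1]}=0$, then by (B.1) the coefficients of $t^2$ and $t^3$ in $F(c,c+\eta(t))$ are

$$\frac{F_{[2]}}{2V}\qquad\text{and}\qquad\frac{F_{[3]}-(V'/V)F_{[2]}}{6V^{3/2}}.\tag{C.2}$$

At every $c$ we therefore have

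$$\Delta_{[1]}=0,\qquad \Delta_{[3]}=\frac{V'}V\Delta_{[2]},\qquad \Delta_{[2]}B_3^\infty+5VD_5=0.\tag{C.3}$$

*Step 3: isolating the discount factors.* Define $\mathcal IF=2F_{[3]}-3F_{[2]}'+F_{[1]}''$. For smooth $F$, the chain rule gives

$$\mathcal IF=(F_{cc\theta}-F_{c\theta\theta})\big|_{\theta=c}.$$

This vanishes for functions of $\theta$ alone and for symmetric functions, and so for the first two terms of (C.1).

Now let $F(c,\theta)=\int_{km(c)}^\infty f_\theta^k(x)\,dx$, where $f_\theta^k$ is the density of the sum of $k$ signals. This density is positive and continuous at $km(c)$. Put $b_k(c)=f_c^k(km(c))$. At $x=km(c)$ and $\theta=c$,

$$\partial_\theta f_\theta^k=0,\qquad \partial_\theta^2f_\theta^k=-kVb_k.$$

Leibniz's rule gives $F_{[1]}'=F_{[2]}$ and $F_{[2]}'=F_{[3]}+k^2V^2b_k$. Hence $\mathcal IF=-2k^2V^2b_k$.

All these terms are bounded by polynomials in $k$, locally uniformly in $c$, so the series in (C.1) can be differentiated term by term. Using the first two identities in (C.3), we obtain

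$$3\Delta_{[2]}'-\frac{2V'}V\Delta_{[2]}=2V^2\sum_{k\ge1}k\,(\tilde\delta^k-\delta^k)\,b_k.\tag{C.4}$$

The right-hand side has the sign of $\tilde\delta-\delta$.

*Step 4: if $\Delta_{[2]}$ vanishes on an open interval, the DMs are twins.* The identity $\Delta_{[1]}=0$ shows that $(\log(\tilde p_i/p_i))'$ is the same for all arms. So $\Delta$ is the same for all arms, up to an additive constant.

If $\Delta_{[2]}$ vanishes on an open interval, (C.4) gives $\tilde\delta=\delta$. Then (C.4) is a homogeneous linear differential equation, so $\Delta_{[2]}=0$ throughout $\Theta$.

Let $\psi=(v')^{-1/2}$. Direct differentiation shows that $\psi$ and $v\psi$ are independent solutions of $f''=Sf$. Therefore

$$Y(\eta)=\big(v(c+\eta)-v(c)\big)\psi(c)\psi(c+\eta)$$

solves $Y''=S(c+\eta)Y$ with $Y(0)=0$ and $Y'(0)=1$. Matching Taylor coefficients,

$$\frac{Y(\eta)}\eta=1+\frac S6\eta^2+\frac{S'}{12}\eta^3+\Big(\frac{S''}{40}+\frac{S^2}{120}\Big)\eta^4+\Big(\frac{S'''}{180}+\frac{SS'}{120}\Big)\eta^5+O(\eta^6).$$

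With $q=\log(p\sqrt{v'})$, we have $a(\eta)=q(c+\eta)+\log(Y(\eta)/\eta)+\text{const}$. Thus

$$a(\eta)=\text{const}+q(c+\eta)+\frac S6\eta^2+\frac{S'}{12}\eta^3+\Big(\frac{S''}{40}-\frac{S^2}{180}\Big)\eta^4+\frac{S'''-SS'}{180}\eta^5+O(\eta^6).\tag{C.5}$$

Since $\tilde\delta=\delta$, the identities $\Delta_{[1]}=\Delta_{[2]}=0$ say that $\tilde q'=q'$ and $\tilde S=S$.

Normalize $v=\tilde v=0$ and $v'=\tilde v'$ at one point. As $\tilde\psi$ solves the same equation as $\psi$, we have $\tilde\psi=(1+\kappa v)\psi$ for some $\kappa$, and necessarily $1+\kappa v>0$. So $\tilde v'=v'/(1+\kappa v)^2$, which integrates to $\tilde v=v/(1+\kappa v)$. Finally, $\tilde q'=q'$ gives $\tilde p_i\propto(1+\kappa v)p_i$. The DMs are twins.

*Step 5: case (i).* Let $p_1$ and $p_2$ be non-conjugate, and put $\ell=\log(p_1/p_2)$. Then $\ell''/V$ is not constant, so its derivative is nonzero on some open interval.

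The functions $B^\infty$ of the two arms differ by $\ell(c+\eta(t))$ plus a multiple of $\eta(t)$, and both have zero linear term. By (C.2), their coefficients $B_3^\infty$ differ by

$$\frac{\ell'''-(V'/V)\ell''}{6V^{3/2}}=\frac{(\ell''/V)'}{6\sqrt V}.$$

The quantities $\Delta_{[2]}$ and $D_5$ are common to the arms. Subtracting their versions of the last identity in (C.3) gives $\Delta_{[2]}\,(\ell''/V)'=0$. Step 4 applies.

*Step 6: case (ii).* Rescale so that signals are $N(\theta,1)$. Then $V=1$ and $\eta(t)=t$. With $\Phi$ the standard normal distribution function, (B.5) becomes

$$w_{\tau^*}(\eta)=\sum_{k\ge1}\frac{\delta^k}k\Phi(\eta\sqrt k)=\text{const}+\alpha(\delta)\eta-\frac{\beta(\delta)}6\eta^3+O(\eta^5).$$

By (C.5), $\Delta_{[1]}=0$ makes $\tilde q'-q'$ constant. Hence $\Delta_{[2]}=(\tilde S-S)/3$, and $\Delta_{[3]}=0$ gives

$$(\tilde S-S)'=2\big(\beta(\tilde\delta)-\beta(\delta)\big).$$

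Since $\rho$ and $\tilde\rho$ are bounded, so are the integrals of $S$ and $\tilde S$ over unit intervals. The affine function $\tilde S-S$ must therefore be a constant $s$. As $\beta$ is strictly increasing, $\tilde\delta=\delta$.

Equation (C.5) now gives

$$B_3^\infty=\frac{q'''-\beta(\delta)}6+\frac{S'}{12},\qquad D_5=-\frac{sS'}{180}.$$

The terms in $S'$ cancel in the last identity of (C.3), leaving

$$s\,\big(q'''-\beta(\delta)\big)=0\quad\text{on }\mathbb R.$$

Suppose $s\ne0$. Since $\log v'$ is Lipschitz, $\log p(\theta)=\beta(\delta)\theta^3/6+O(\theta^2)$ as $\theta\to\infty$. But $\beta(\delta)>0$, so $p$ would not be integrable. Hence $s=0$, and Step 4 applies. □

**Remark.** In case (ii), suppose that both DMs' utilities and prior densities are real-analytic. It then suffices that they follow index policies which generate the same distribution of choices and signals, for some true qualities.

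To see this, let $v(c_0)$ be the first DM's lowest initial index. Consider any numbers of pulls and sums of signals at which every arm has been tried and has index below $v(c_0)$. Optimal play reaches each neighborhood of this state with positive probability. Indeed, let each arm, once tried, produce signals that keep its index above all initial indices, until a last signal brings its sum near the target.

Indices are continuous in these sums, so Step 1 gives common cut-offs for $c<c_0$. The identities in Step 6 then hold on that half-line, and extend to $\mathbb R$ by analyticity.

## Appendix D. Utility over realized payoffs

**Proof of Proposition 2.** (a) If $|u''|\le Mu'$, then $u$, $u'$ and $u''$ grow at most exponentially, and $|v''|\le Mv'$. Moreover,

$$v(z)=\frac1{\sqrt{2\pi}}\int u(x)e^{-(x-z)^2/2}\,dx$$

is an entire function with $|v(z)|\le Ce^{C|z|^2}$. The same holds for $\tilde v$. By Proposition 1(b)(ii), DMs who behave alike are twins.

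By uniqueness of two-sided Laplace transforms, $v$ determines $u$. So $\kappa=0$ gives the first alternative.

Let $\kappa\ne0$. The identity $\tilde v\,(1+\kappa v)=v$ extends to the complex plane and shows that $1+\kappa v$ has no zero there. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two. It is positive and strictly monotone on $\mathbb R$, so $1+\kappa v\propto e^{-\gamma\theta}$ for some real $\gamma\ne0$. Hence

$$v'\propto e^{-\gamma\theta},\qquad \tilde v'=\frac{v'}{(1+\kappa v)^2}\propto e^{\gamma\theta},$$

which gives the second alternative.

Conversely, CARA($\gamma$) yields $v=(1-e^{-\gamma\theta})/\gamma$ after normalization. Taking $\kappa=-\gamma$ in (2) gives $\tilde v=(e^{\gamma\theta}-1)/\gamma$ and $\tilde p_i\propto e^{-\gamma\theta}p_i$.

(b) Let $\lambda$ be the rate of the exponential distribution, and write $u'(x)=\int_{[0,\infty)}e^{-sx}\nu(ds)$. Integration by parts gives

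$$v=\int_0^\infty e^{-\lambda x}u'(x)\,dx=\int\frac{\nu(ds)}{\lambda+s}.$$

The functions of this form are the Stieltjes functions that vanish at infinity. A nonzero function is Stieltjes if and only if its reciprocal is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). The latter class is closed under adding positive constants.

Since $1/\tilde v=1/v+\kappa$, the function $\tilde v$ is also Stieltjes and vanishes at infinity. Its representing measure defines $\tilde u'$. Finally, $v=1/(\lambda+\gamma)$ gives $\tilde v=1/(\lambda+\gamma+\kappa)$. □

## Appendix E. Two periods before a deadline

**Proof of Proposition 3.** (a) Let $M_i$ be the first DM's current expected utility from arm $i$, and $M_i'$ its value after one more pull. Label the arms so that $M_1\ge M_2\ge\cdots$. Pulling arm $i$ and then choosing optimally yields $(1+\delta)M_1+\Gamma_i$, where

$$\Gamma_1=\delta\,\mathbb E(M_2-M_1')^+,\qquad \Gamma_i=M_i-M_1+\delta\,\mathbb E(M_i'-M_1)^+\quad(i\ge2).$$

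The twin's expected utilities are $\varphi(M_i)$ and $\varphi(M_i')$. Her distribution of arm $i$'s next signal has density $(1+\kappa M_i')/(1+\kappa M_i)$ relative to the first DM's. Since

$$\varphi(z)-\varphi(z')=\frac{z-z'}{(1+\kappa z)(1+\kappa z')},$$

her gains are

$$\tilde\Gamma_i=\frac{\Gamma_i}{(1+\kappa M_1)\,(1+\kappa\min\{M_i,M_2\})}.\tag{E.1}$$

Let $i$ be optimal for the first DM, and let $j$ be optimal for the second only. Then $\Gamma_i>\Gamma_j\ge0$, because $\tilde\Gamma_j\ge\tilde\Gamma_1\ge0$. As $\tilde\Gamma_j\ge\tilde\Gamma_i$ and $\kappa>0$, (E.1) forces $\min\{M_j,M_2\}<\min\{M_i,M_2\}$. Hence $M_j<M_i$ and $\varphi(M_j)<\varphi(M_i)$.

(b) Let the known arm have quality $c$, and consider histories at which it has the highest current expected utility. Its gain is zero. An unknown arm whose $n$ signals sum to $x$ has gain

$$\Gamma=M-v(c)+\delta\,\mathbb E(M'-v(c))^+,$$

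which is continuous in $x$.

For large $n$, Appendix B applied to a myopic DM gives a sum at which $M=v(c)$. The gain there is positive, because $M'$ is strictly increasing in the next signal. It tends to zero as $n\to\infty$, because the posterior expectation of $|v-v(c)|$ does. At $x=nm(c')$ with $c'<c$, the gain is negative for large $n$.

Call the unknown arms $A$ and $B$. Start both at $M=v(c)$, with a large $n$ for $A$ and so much larger an $n$ for $B$ that $0<\Gamma_B<\Gamma_A$. Now move $A$'s sum to $nm(c')$, and raise it until $\Gamma_A$ first equals $\Gamma_B$. At that point $M_A<M_B=v(c)$, so $\tilde\Gamma_A>\tilde\Gamma_B>0$ by (E.1). At a slightly lower sum, the first DM's unique optimal arm is $B$ and the twin's is $A$. □

## References

Abbring, J.H., Daljord, Ø., 2020. Identifying the discount factor in dynamic discrete choice models. Quant. Econ. 11 (2), 471–501.

Bolker, E.D., 1966. Functions resembling quotients of measures. Trans. Am. Math. Soc. 124 (2), 292–312.

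Brezzi, M., Lai, T.L., 2002. Optimal learning and experimentation in bandit problems. J. Econ. Dyn. Control 27 (1), 87–108.

Bunting, J., Diegert, P., Maurel, A., 2024. Heterogeneity, uncertainty and learning: semiparametric identification and estimation. arXiv:2402.08575.

Chancelier, J.P., De Lara, M., De Palma, A., 2009. Risk aversion in expected intertemporal discounted utilities bandit problems. Theory Decis. 67 (4), 433–440.

Chen, J.Y., Urgun, C., 2026. Schedules and prioritization: a behavioral foundation for multi-armed bandits and stopping problems. arXiv:2606.12044.

Ching, A.T., Erdem, T., Keane, M.P., 2013. Learning models: an assessment of progress, challenges, and new developments. Mark. Sci. 32 (6), 913–938.

Coscelli, A., Shum, M., 2004. An empirical model of learning and patient spillovers in new drug entry. J. Econom. 122 (2), 213–246.

Crawford, G.S., Shum, M., 2005. Uncertainty and learning in pharmaceutical demand. Econometrica 73 (4), 1137–1173.

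Erdem, T., Keane, M.P., 1996. Decision-making under uncertainty: capturing dynamic brand choice processes in turbulent consumer goods markets. Mark. Sci. 15 (1), 1–20.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, vol. II, 2nd ed. Wiley, New York.

Gittins, J.C., 1979. Bandit processes and dynamic allocation indices. J. R. Stat. Soc. B 41 (2), 148–177.

Gittins, J., Glazebrook, K., Weber, R., 2011. Multi-armed Bandit Allocation Indices, 2nd ed. Wiley, Chichester.

Jeffrey, R.C., 1965. The Logic of Decision. McGraw-Hill, New York.

Keller, G., Novák, V., Willems, T., 2019. A note on optimal experimentation under risk aversion. J. Econ. Theory 179, 476–487.

Lattimore, T., Szepesvári, C., 2020. Bandit Algorithms. Cambridge University Press, Cambridge.

Magnac, T., Thesmar, D., 2002. Identifying dynamic discrete decision processes. Econometrica 70 (2), 801–816.

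Pratt, J.W., 1964. Risk aversion in the small and in the large. Econometrica 32 (1–2), 122–136.

Schilling, R.L., Song, R., Vondraček, Z., 2012. Bernstein Functions: Theory and Applications, 2nd ed. De Gruyter, Berlin.

Yao, Y.-C., 2006. Some results on the Gittins index for a normal reward process. IMS Lect. Notes Monogr. Ser. 52, 284–294.
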